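\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\numberwithin{equation}{section}

\begin{document}
\title[Spreading of GP dynamics on networks]{Long-time spreading of Gaussian process dynamical models on gene regulatory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous-time Gaussian process dynamical model encodes a gene regulatory network in the covariance of a random drift. We ask how fast its trajectories spread, and how the rate depends on the network. For the centred model on any network without self-regulation, we prove that every gene with at least two regulators has mean square displacement of order $t(\log t)^{\zeta}(\log\log t)^{\eta}$. Both exponents are computed from a random walk that moves from genes to their regulators. Every rational $\zeta\in[0,1]$ is forced by some topology. In bipartite feedback modules the topology does not determine $\zeta$. It varies continuously with the hyperparameters, and four genes give every value in $(0,1)$. Genes with one regulator spread polynomially faster, and we find their exact order unless the regulator also has just one regulator. The proof uses resolvent estimates in the Wiener chaos that are uniform in the chaos degree.
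\end{abstract}

\maketitle

\section{Introduction}

In 1980, Matheron and de Marsily \cite{MdM} observed that a solute in layered rock spreads faster than a diffusing particle, because the flow velocity in one direction depends only on the position in another. Velocity fields with prescribed dependencies between the coordinates also appear in systems biology. There the coordinates are expression levels, and the dependencies form a gene regulatory network (GRN).

Aalto, Viitasaari, Ilmonen, Mombaerts and Gon\c{c}alves \cite{BINGO} base their GRN inference method on the continuous-time Gaussian process dynamical model (GPDM)
\begin{equation}\label{eq:sde}
dx_t=f(x_t)\,dt+dw_t,\qquad x_t\in\R^n .
\end{equation}
The components of $f$ are independent Gaussian processes. In the centred version of the model,
\begin{equation}\label{eq:cov}
\Ex f_i(x)=0,\qquad \Ex f_i(x)f_i(z)=\gamma_i\exp\Big(-\sum_{j=1}^n\beta_{i,j}(x_j-z_j)^2\Big),
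\end{equation}
and gene $j$ regulates gene $i$ when $\beta_{i,j}>0$. Each network thus defines a prior law for the trajectory. The theory in \cite{BINGO} concerns a fixed time interval. Here we ask what the network does to this law over long times, as measured by
\[
V_i(t)=\Ex\,|x_{i,t}-x_{i,0}|^2 ,
\]
where the expectation is over both $f$ and $w$.

We consider arbitrary networks without self-regulation. The main result, Theorem~\ref{thm:main}, states that if gene $i$ has at least two regulators, then
\begin{equation}\label{eq:intro}
V_i(t)\asymp t\,(\log t)^{\zeta_i}(\log\log t)^{\eta_i},\qquad t\to\infty .
\end{equation}
Here $\asymp$ means that the ratio stays between positive constants. No hyperparameter is assumed small. To find $\zeta_i$, start at gene $i$ and move repeatedly to a random regulator, for as long as the current gene has exactly two regulators and neither of them is singly regulated. If this walk stops almost surely, then $\zeta_i$ is \emph{the probability that it takes an odd number of steps}. Otherwise the walk may be trapped in a feedback module. A module with an odd cycle has exponent $1/2$. In a bipartite module the exponents of the two halves add up to one, and the way in which they share this total depends continuously on the $\gamma_i$ and $\beta_{i,j}$.

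The closest earlier results concern lattice walks that correspond to particular small networks. Random walks in random scenery \cite{KS,Bol} correspond to one gene driven by one or two Brownian inputs. Their iterates \cite{GPW} correspond to feed-forward chains. Ledger, T\'oth and Valk\'o \cite{LTV} proved superdiffusive bounds for the randomly oriented Manhattan lattice, which corresponds to the complete network. In three dimensions they predicted the order $t(\log t)^{1/2}$, and $t(\log t)^{2/3}$ when one direction is unoriented. After work of Nguyen \cite{Ngu}, both predictions were confirmed in \cite{IP}, with exact constants and quenched invariance principles. For those lattice models, the conclusions of \cite{IP} are finer than \eqref{eq:intro}. The advance here is a formula for all networks, with any number of genes and any pattern of feedback between them. To our knowledge the formula is new, as are the dependence of the exponents on the hyperparameters and the hierarchy of $\log\log t$ factors.

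We use the truncated resolvent method of \cite{LQSY,Yau}. It was developed for the curl of the planar Gaussian free field in \cite{TV,CHT}. The estimates of \cite{CHT} deteriorate with the chaos degree and lose powers of $\log\log t$. For that isotropic field the loss was later removed by homogenisation methods \cite{CMOW,ABK}. In our problem such a loss would hide $\eta_i$ entirely. Moreover, the drift components do not decorrelate in all directions, and different coordinates have different orders of growth. We therefore order the Fourier modes by scale, in the spirit of \cite{CMOW}, inside the resolvent recursion. The resulting estimates do not involve the chaos degree.

Section~\ref{sec:model} reduces the problem to a resolvent, and Section~\ref{sec:exp} defines the exponents. The resolvent is bounded by a scalar recursion in Section~\ref{sec:chaos}, and the analysis of this recursion in Section~\ref{sec:main} gives the main theorem. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:disc} describes what remains unproved.

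\section{Gaussian process dynamical models without self-regulation}\label{sec:model}

Let $w$ be a Brownian motion with covariance $\textup{diag}(q_1,\dots,q_n)$, where $q_i>0$, and let $f$, $w$ and $x_0$ be independent. Since $f$ is stationary, we may take $x_0=0$. Write $P_i=\{j:\beta_{i,j}>0\}$ for the set of regulators of gene $i$. The following assumption is always in force.

\begin{assu}
For every $i$ we have $i\notin P_i$. Moreover, $\gamma_i>0$ if $P_i\ne\emptyset$, and $\gamma_i=0$ if $P_i=\emptyset$.
\end{assu}

The second condition says that an unregulated gene is driven by noise alone. Otherwise its drift would be a random constant.

The covariance of $f_i$ equals $\int e^{\mathrm i\xi\cdot(x-z)}\mu_i(d\xi)$, where $\mu_i$ is the measure on the coordinate subspace $\R^{P_i}\subset\R^n$ given by
\begin{equation}\label{eq:mu}
\mu_i(d\xi)=\gamma_i\prod_{j\in P_i}(4\pi\beta_{i,j})^{-1/2}e^{-\xi_j^2/(4\beta_{i,j})}\,d\xi_j .
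\end{equation}
Since $f_i$ does not depend on $x_i$, the field $f$ is divergence free. We begin with a standard consequence (compare \cite[Chapter 11]{KLO}).

\begin{lma}\label{lma:stat}
Equation \eqref{eq:sde} has a unique global solution almost surely. For every $t$, the field $f(x_t+\cdot)$ has the law of $f$ and is independent of $w$.
\end{lma}

\begin{proof}
The field $f$ is smooth, and its supremum over a unit cube has all moments. By the Borel--Cantelli lemma it grows at most linearly. Fix the path $w$. Then $y=x-w$ solves $\dot y=f(y+w_t)$, so by Liouville's theorem the map $\Phi_f:x_0\mapsto x_t$ is a volume-preserving diffeomorphism. It satisfies $\Phi_f(z)=z+\Phi_{f(z+\cdot)}(0)$, and its inverse satisfies the same relation. For a functional $F\ge0$ and a probability density $\varphi$, averaging over $f$ gives
\begin{align*}
\Ex F\big(f(\Phi_f(0)+\cdot)\big)&=\Ex\int\varphi(z)F\big(f(\Phi_f(z)+\cdot)\big)dz\\
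&=\int\Ex\big[\varphi(\Phi_f^{-1}(y))F(f(y+\cdot))\big]dy\\
&=\int\Ex\big[\varphi(y+\Phi_f^{-1}(0))F(f)\big]dy=\Ex F(f).
\end{align*}
This holds for every $w$, which proves the claim.
\end{proof}

\begin{cor}\label{cor:GK}
The function $\sqrt{V_i}$ is subadditive and locally bounded, and
\begin{equation}\label{eq:GK}
\lambda^2\int_0^\infty e^{-\lambda t}V_i(t)\,dt=q_i+2R_i(\lambda),
\end{equation}
where $R_i(\lambda)=\int_0^\infty e^{-\lambda t}\,\Ex[f_i(0)f_i(x_t)]\,dt$.
\end{cor}

\begin{proof}
By Lemma~\ref{lma:stat}, $x$ has stationary increments, $f_i(x_t)$ is stationary, and $\Ex[w_{i,t}f_i(x_r)]=0$. This gives subadditivity and
\[
V_i(t)=q_it+2\int_0^t(t-r)\,\Ex[f_i(0)f_i(x_r)]\,dr .\qedhere
\]
\end{proof}

\section{Exponents of a network}\label{sec:exp}

Call a gene \emph{single} if it has exactly one regulator. Call it \emph{critical} if it has exactly two regulators and neither of them is single. For a critical gene $j$ with $P_j=\{a,b\}$, set
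\[
c_j=\frac{\gamma_j}{2\sqrt{\beta_{j,a}\beta_{j,b}}}.
\]
The \emph{upstream walk} $Z_0,Z_1,\dots$ moves from a critical gene to each of its regulators with probability $1/2$, and stops at non-critical genes. A \emph{module} is a closed communicating class of critical genes. It is \emph{bipartite} if its period is even. In that case it splits into halves $\mathcal M_+$ and $\mathcal M_-$ between which the walk alternates.

Non-critical genes and members of modules are called \emph{terminal}. For a terminal gene $j$ we put $\eta_j=0$ and
\begin{equation}\label{eq:term}
\zeta_j=\begin{cases}
0,& j\text{ is not critical},\\
1/2,& j\text{ is in a module that is not bipartite},\\
\bar c_\pm/(\bar c_++\bar c_-),& j\in\mathcal M_\pm\text{ in a bipartite module}.
\end{cases}
\end{equation}
Here $\bar c_\pm=\prod_{l\in\mathcal M_\pm}c_l^{2\pi_l}$, where $(\pi_l)$ is the stationary law of the walk on the module. Let $T$ be the first time at which the walk is at a terminal gene. It has finite mean. For the remaining genes, with $\Ex_i$ referring to $Z_0=i$, we put
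\begin{equation}\label{eq:exp}
\zeta_i=\tfrac12+\Ex_i\big[(-1)^T(\zeta_{Z_T}-\tfrac12)\big],\qquad
\eta_i=\Ex_i\sum_{m=0}^{T-1}(-1)^m\mathbf 1\{\zeta_{Z_m}=0\}.
\end{equation}

These exponents describe the solution of the system
\begin{equation}\label{eq:ode}
d_j'(\ell)=\frac{c_j}{\sqrt{d_a(\ell)d_b(\ell)}},\quad d_j(0)=1\qquad(j\text{ critical},\ P_j=\{a,b\}),
\end{equation}
where $d_j\equiv1$ for non-critical $j$. This is a network version of the self-consistency heuristic of Alder and Wainwright (see \cite{TV}). For a gene that is not single, $d_j(\ell)$ plays the role of its diffusivity on the length scale $e^\ell$.

We put $d_j=1$ on $(-\infty,0]$. All $d_j$ are non-decreasing, so by \eqref{eq:ode} they are concave on $[0,\infty)$. Hence $\log d_j$ is Lipschitz, and for $\ell>0$,
\begin{equation}\label{eq:dprop}
1\le d_j(\ell)\le1+C\ell,\qquad \ell d_j'(\ell)\le d_j(\ell),\qquad d_j(\ell/2)\ge d_j(\ell)/2 .
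\end{equation}

\begin{lma}\label{lma:ode}
For every $j$, we have $d_j(\ell)\asymp\ell^{\zeta_j}(\log\ell)^{\eta_j}$ as $\ell\to\infty$.
\end{lma}

\begin{proof}
We compare $d_j$ with $e_j=A_jy^{\zeta_j}(\log y)^{\eta_j}$, where $y=\ell+y_0$, the constant $y_0$ is large, and $A_j=1$ outside modules.

On a module with transition matrix $\mathsf P$, the functions $e_j$ solve the differential equations in \eqref{eq:ode} provided that $(I+\mathsf P)\log A=\log(c/\zeta)$, with logarithms and quotients taken componentwise. If the module is not bipartite, then $I+\mathsf P$ is invertible. If it is bipartite, the left kernel is spanned by the vector equal to $\pm\pi_l$ on $\mathcal M_\pm$. Each half has $\pi$-mass $1/2$, so the solvability condition is $\bar c_+/\zeta_+=\bar c_-/\zeta_-$, where $\zeta_\pm$ is the exponent on $\mathcal M_\pm$. This holds by \eqref{eq:term}. We fix a solution $A$ on each module.

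For a non-terminal gene $j$ with $P_j=\{a,b\}$, the Markov property gives
\begin{equation}\label{eq:rec}
\zeta_j+\tfrac12(\zeta_a+\zeta_b)=1,\qquad \eta_j+\tfrac12(\eta_a+\eta_b)=\mathbf 1\{\zeta_j=0\}.
\end{equation}
All $\zeta_l$ lie in $[0,1]$. Hence, if $\zeta_j=0$, the values $\zeta_{Z_m}$ alternate between $0$ and $1$ until time $T$, and $\eta_j\ge1$. By \eqref{eq:rec}, $e_j'\sqrt{e_ae_b}$ is a positive constant times $\zeta_j+\eta_j/\log y$ if $\zeta_j>0$, and a positive constant times $\eta_j$ if $\zeta_j=0$. For large $y_0$ there is therefore a constant $\kappa$ with
\[
e^{-\kappa}\le e_j'\sqrt{e_ae_b}/c_j\le e^{\kappa}.
\]

Let $\theta_j=\kappa\,\Ex_jT$. This vanishes on terminal genes, and $\theta_j=\kappa+\frac12(\theta_a+\theta_b)$ on the others. Choose $M$ such that $|\log(d_j/e_j)|<M+\theta_j$ at $\ell=0$ for all $j$. As long as these inequalities hold, \eqref{eq:ode} implies
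\[
e^{-M-\theta_j}e_j'\le d_j'\le e^{M+\theta_j}e_j'\qquad\text{for all }j .
\]
On integrating, we see that none of them can become an equality. They therefore hold for all $\ell\ge0$.
\end{proof}

\section{Resolvent bounds in the Wiener chaos}\label{sec:chaos}

Fix $\lambda>0$. From now on, $c$ and $C$ denote positive constants that depend only on $\gamma$, $\beta$ and $q$. The constants $c_L$ and $C_L$ may also depend on a parameter $L$ introduced below.

\subsection{Truncation of the resolvent equation}

A \emph{mode of type $j$} is a vector $\xi\in\R^{P_j}$ carrying the label $j$, where $P_j\neq\emptyset$. Let $\mu=\sum_j\mu_j$ be the measure on all modes. A \emph{configuration} $\sigma$ is a finite set of modes. The measure $d\sigma$ equals $\mu^{\otimes m}/m!$ on configurations with $m$ elements, so that
\begin{equation}\label{eq:mecke}
\int\sum_{\xi\in\sigma}F(\xi,\sigma\setminus\xi)\,d\sigma=\iint F(\xi,\tau)\,\mu(d\xi)\,d\tau .
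\end{equation}
Put $p(\sigma)=\sum_{\xi\in\sigma}\xi\in\R^n$. Since there is no self-regulation, \emph{adding a mode of type $j$ does not change $p_j$}.

The Wiener--It\^o decomposition \cite{Jan} identifies the square integrable functionals of $f$ with $L^2(d\sigma)$. The $m$th chaos corresponds to configurations with $m$ elements, and $f_j(0)$ to the indicator of singletons of type $j$. Multiplication by $f_j(0)$ is the sum of the corresponding creation and annihilation operators. The generator $\partial_j$ of shifts in direction $j$ is multiplication by $\mathrm ip_j$. Consequently $H=\lambda-\frac12\sum_jq_j\partial_j^2$ is multiplication by $\lambda+\frac12\sum_jq_jp_j^2$, and
\[
A:=\sum_jf_j(0)\partial_j=\mathrm i(B+B^*),\qquad (B\psi)(\sigma)=\sum_{\xi\in\sigma}p_{\textup{type}(\xi)}(\sigma\setminus\xi)\,\psi(\sigma\setminus\xi).
\]

Let $\cH$ be the form domain of $H$, with inner product $\ip{\cdot,\cdot}_H=\ip{H^{1/2}\cdot,H^{1/2}\cdot}$. Let $\Pi_N$ project onto the chaoses of degree at most $N$. The operator $A$ is antisymmetric and bounded from $\Pi_N\cH$ to $L^2$. By the Lax--Milgram theorem, the equation
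\begin{equation}\label{eq:trunc}
H\chi_N-\Pi_NA\chi_N=f_i(0)
\end{equation}
has a unique solution $\chi_N\in\Pi_N\cH$, and it is real. Eliminating its components from degree $N$ downwards gives
\[
R_{i,N}:=\ip{f_i(0),\chi_N}=\|\chi_N\|_H^2=\ip{f_i(0),G_1^{-1}f_i(0)},
\]
where $G_m$ is the positive form on the $m$th chaos defined by
\[
G_N=H,\qquad G_m=H+B^*G_{m+1}^{-1}B .
\]
The next lemma is the analogue of \cite[Lemma 2.1]{LQSY}. We give a proof because the drift is unbounded.

\begin{lma}\label{lma:trunc}
We have $R_i(\lambda)\le R_{i,N}$ for odd $N$, and $R_i(\lambda)\ge R_{i,N}$ for even $N$.
\end{lma}

\begin{proof}
Replace each $f_j$ by $f_j^M=M\tanh(f_j/M)$, and denote the corresponding trajectory and operator by $x^M$ and $A^M$. Since $f_j^M$ does not depend on $x_j$, Lemma~\ref{lma:stat} still applies and $A^M$ is antisymmetric on $\cH$.

For fixed $f$, let $U(z)$ be the expectation of $\int_0^\infty e^{-\lambda t}f_i^M(x_t^M)dt$ when $x_0^M=z$. This is a bounded stationary field solving
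\[
\lambda U-\tfrac12\sum_jq_j\partial_j^2U-f^M\cdot\nabla U=f_i^M .
\]
Its gradient is bounded by interior elliptic estimates, so $\chi^M=U(0)\in\cH$. Test the equation with $\varphi(z)v(f(z+\cdot))$, where $v\in\cH$ and $\varphi$ is a smooth compactly supported probability density. Taking expectations gives
\[
\ip{\chi^M,v}_H+\ip{\chi^M,A^Mv}=\ip{f_i^M(0),v}.
\]
In particular,
\[
\|\chi^M\|_H^2=\ip{f_i^M(0),\chi^M}=\int_0^\infty e^{-\lambda t}\,\Ex[f_i^M(0)f_i^M(x_t^M)]\,dt .
\]
This tends to $R_i=R_i(\lambda)$, because $x^M_t\to x_t$ almost surely and the products are bounded in $L^2$ by Lemma~\ref{lma:stat}. A weak limit point $\chi\in\cH$ therefore satisfies $\|\chi\|_H^2\le\ip{f_i(0),\chi}=R_i$ and
\begin{equation}\label{eq:weak}
\ip{\chi,v}_H+\ip{\chi,Av}=\ip{f_i(0),v},\qquad v\in\Pi_N\cH .
\end{equation}

Split $\chi_N=\chi_o+\chi_e$ into odd and even chaoses. If $N$ is odd, then \eqref{eq:trunc} gives $f_i(0)=H\chi_o-A\chi_e$. Together with \eqref{eq:weak} for $v=\chi_e$, this yields $R_i=\ip{\chi,\chi_N}_H$. If $N$ is even, then $A\chi_o=H\chi_e$, and \eqref{eq:weak} for $v=\chi_o$ yields $R_{i,N}=\ip{\chi,\chi_N}_H$. Both claims now follow from $\ip{\chi,\chi_N}_H\le\sqrt{R_iR_{i,N}}$.
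\end{proof}

\subsection{Reduction to a scalar recursion}

Define the \emph{size} of a configuration by
\[
s(\sigma)=\Big(\lambda^{1/4}+\sum_{\xi\in\sigma}|\xi|^{1/2}\Big)^2 .
\]
Thus $|p|\le s$ and $\lambda\le s^2$. Let $\bar p$ be the projection of $p$ onto the coordinates of single genes. Adding a mode of critical type does not change $\bar p$.

Let $L\ge10$ be a large constant. For a mode $\xi$ we write $u=\log(1/|\xi|)$. Put $\varrho(\xi)=|\xi|/u^2$ if its type is critical, and $\varrho(\xi)=|\xi|^4$ if its type is single. A mode of one of these two kinds \emph{leads} the configuration $\tau$ if
\[
u\ge L,\qquad s(\tau)\le\varrho(\xi),\qquad|\bar p(\tau)|\le|\xi|^4 .
\]
A \emph{weight} is a measurable function $W$ on configurations such that
\[
W\ge W_0:=\lambda+\tfrac14\sum_jq_jp_j^2 .
\]
From a weight we construct two further weights,
\begin{align*}
\cU W(\sigma)&=H(\sigma)+\sum_jJ_j,& J_j&=p_j(\sigma)^2\int\frac{1+\sqrt{s(\sigma)/|\xi|}}{W(\sigma\cup\xi)}\,\mu_j(d\xi),\\
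\cL W(\tau)&=\lambda+\sum_j\alpha_jp_j(\tau)^2,&\alpha_j&=\frac{q_j}4+\int_{\xi\text{ leads }\tau}\frac{1-1/u}{W(\tau\cup\xi)}\,\mu_j(d\xi).
\end{align*}
Weighted Cauchy--Schwarz inequalities are a common tool for creation operators (see, for example, \cite{GP}). The weights above are chosen so that the degree $m$ disappears from both of the following bounds.

\begin{lma}\label{lma:UL}
Let $L$ be large enough, depending only on $\gamma,\beta,q$. For every weight $W$ and $1\le m<N$,
\[
G_{m+1}\ge W\ \Longrightarrow\ G_m\le\cU W,\qquad G_{m+1}\le W\ \Longrightarrow\ G_m\ge\cL W .
\]
\end{lma}

\begin{proof}
Inversion reverses the order of positive forms, so it suffices to estimate $\int|B\psi|^2W^{-1}d\sigma$. Write $B\psi(\sigma)=\sum_{\xi\in\sigma}b_\xi$ as in the definition of $B$. By the Cauchy--Schwarz inequality,
\[
|B\psi(\sigma)|^2\le\sum_{\xi\in\sigma}\sqrt{s(\sigma)/|\xi|}\;|b_\xi|^2=\sum_{\xi\in\sigma}\Big(1+\sqrt{s(\sigma\setminus\xi)/|\xi|}\Big)|b_\xi|^2 .
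\]
The first implication follows from \eqref{eq:mecke}.

For the second, keep only those $\sigma$ that contain a mode $\xi^*$ leading $\sigma\setminus\xi^*$. Such a mode is the unique longest one in $\sigma$. Write $r=|\xi^*|=e^{-u}$ and $\varrho=\varrho(\xi^*)$. The inequality $|a+b|^2\ge(1-1/u)|a|^2-u|b|^2$ and Cauchy--Schwarz give
\[
|B\psi(\sigma)|^2\ge(1-1/u)|b_{\xi^*}|^2-u\sum_{\xi\ne\xi^*}\sqrt{\varrho/|\xi|}\;|b_\xi|^2 .
\]
By \eqref{eq:mecke}, the first term produces the integrals in $\cL W$.

Apply \eqref{eq:mecke} to the second term, with $\tau=\sigma\setminus\xi$. The mode $\xi^*$ is the longest mode of $\tau$, so $r$, $u$ and $\varrho$ are determined by $\tau$. Moreover, $|\xi|\le\varrho$, $|p(\tau)|\ge r/2$ and $W(\sigma)\ge cr^2$. The modes $\xi$ of type $j$ therefore subtract from the coefficient of $|\psi(\tau)|^2$ at most
\[
\frac{Cu\,p_j^2}{r^2}\int_{|\xi|\le\varrho}\sqrt{\varrho/|\xi|}\;\mu_j(d\xi)\le\frac{Cu\,\varrho^{|P_j|}}{r^2}\,p_j^2 .
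\]
If $|P_j|\ge2$, this is at most $Cu^{-3}p_j^2$. If both $j$ and the type of $\xi^*$ are single, it is at most $Cur^2p_j^2$. If $j$ is single and the type of $\xi^*$ is critical, the term occurs only when $|p_j(\tau)|=|p_j(\sigma\setminus\xi^*)|\le r^4$, and it is then at most $Cr^7\le Cr^5|p(\tau)|^2$. The total is at most $C|p(\tau)|^2/L$. For large $L$ this is bounded by $H-W_0$, which proves the claim.
\end{proof}

Define $W_{k+1}=\cL\,\cU W_k$ for $k\ge0$. For $k\ge1$, let $\alpha_{j,k}(\tau)$ denote the coefficients $\alpha_j$ in the definition of $W_k(\tau)$.

\begin{cor}\label{cor:sand}
For every gene $i$ and every $k\ge0$,
\[
\int\frac{\mu_i(d\xi)}{\cU W_k(\{\xi\})}\le R_i(\lambda)\le\int\frac{\mu_i(d\xi)}{W_k(\{\xi\})}.
\]
\end{cor}

\begin{proof}
Start from $G_N\ge W_0$. Lemma~\ref{lma:UL} gives $G_1\ge W_k$ for $N=2k+1$, and $G_1\le\cU W_k$ for $N=2k+2$. Now use Lemma~\ref{lma:trunc}.
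\end{proof}

\section{Growth of the mean square displacement}\label{sec:main}

\subsection{Non-critical genes}

We first show that non-critical genes do not disturb the recursion. For a weight $W$, put
\[
I_j(W,\sigma)=\int_{|\xi|>2s(\sigma)}\frac{\mu_j(d\xi)}{W(\sigma\cup\xi)} .
\]

\begin{lma}\label{lma:crude}
Let $W$ be a weight and $s=s(\sigma)\le10^{-3}$. If $j$ is single, then $J_j\le C\sqrt{s|p_j|}$. If $|P_j|\ge2$, then $J_j\le Cs^2+2p_j^2I_j$ and $I_j\le C\log(1/s)$. If $|P_j|\ge3$, then $I_j\le C$.
\end{lma}

\begin{proof}
For $\xi$ of type $j$ we have $W(\sigma\cup\xi)\ge c\,(p_j^2+\sum_{l\in P_j}(\xi_l+p_l)^2)$. The first claim follows from \eqref{eq:int1} in Appendix~\ref{app:int}.

Let $|P_j|\ge2$. On $|\xi|\le2s$ the numerator in $J_j$ is at most $3\sqrt{s/|\xi|}$. Keeping two coordinates of $\xi$ and using \eqref{eq:int2}, we bound this part by $C\sqrt s\,|p_j|^{3/2}\le Cs^2$. On $|\xi|>2s$ the numerator is at most $2$, and $W(\sigma\cup\xi)\ge c|\xi|^2$. This gives the remaining claims.
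\end{proof}

\begin{lma}\label{lma:single}
If $a$ is single, $k\ge5$ and $s(\tau)\le1$, then
\[
\alpha_{a,k}(\tau)\ge c_L\log^4(1/s(\tau)).
\]
\end{lma}

\begin{proof}
We prove the bound with exponent $\nu$ for all $k>\nu$, by induction on $\nu=0,\dots,4$. Since $\alpha_{a,k}\ge q_a/4$, the case $\nu=0$ is clear, and only small $s(\tau)$ need be considered.

Let $b$ be the regulator of $a$. A mode $\xi$ of type $a$ with $r=|\xi|=e^{-u}$ leads $\tau$ whenever $s(\tau)^{1/4}\le r\le e^{-L}$. Then $\sigma=\tau\cup\xi$ has $r\le s(\sigma)\le2r$, and $|p_j(\sigma)|\le r^4$ for $j\ne b$. By Lemma~\ref{lma:crude}, all terms of $\cU W_k(\sigma)$ are at most $Cr^2u$, except possibly $J_b$ when $b$ is single.

If $b$ is not single, it follows for every $k\ge0$ that
\begin{equation}\label{eq:power}
\alpha_{a,k+1}(\tau)\ge c\int_{s(\tau)^{1/4}}^{e^{-L}}\frac{dr}{r^2\log(1/r)} .
\end{equation}
This grows faster than every power of $\log(1/s(\tau))$.

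Suppose that $b$ is single with regulator $b'$, and that the bound holds with exponent $\nu$. Let $k>\nu$. The modes $\xi'$ with $|\xi'|>\sqrt r$ contribute at most $Cr^{3/2}$ to $J_b$, because $W_k(\sigma\cup\xi')\ge c|\xi'|^2$ there. For the other modes $s(\sigma\cup\xi')\le r^{1/4}$, and hence
\[
W_k(\sigma\cup\xi')\ge c_L\big(Dp_b^2+D'(\xi'_{b'}+p_{b'})^2\big).
\]
Here we may take $D=D'=u^\nu$ if $b'$ is single. Otherwise we may take $D=u^{2\nu}$ and $D'=1$, by \eqref{eq:power} applied to $b$. By \eqref{eq:int1}, these modes contribute at most
\[
C_Lr\big((DD')^{-1/2}+D^{-3/4}(D')^{-1/4}\big)\le C_Lru^{-\nu}.
\]
Thus $\cU W_k(\sigma)\le C_Lru^{-\nu}$. Integrating $u^\nu/r$ over the range in \eqref{eq:power} gives the bound for $\alpha_{a,k+1}$ with exponent $\nu+1$.
\end{proof}

\begin{cor}\label{cor:noncrit}
Suppose that $|P_j|\ge2$ and $j$ is not critical. If $k\ge5$ and $s(\sigma)\le10^{-3}$, then $I_j(W_k,\sigma)\le C_L$.
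\end{cor}

\begin{proof}
By Lemma~\ref{lma:crude}, we may assume that $P_j=\{a,b\}$ with $a$ single. The region $|\xi|>10^{-2}$ contributes at most $C$. In the remaining region put $z=(\xi_a+p_a,\xi_b+p_b)$. Then $s(\sigma\cup\xi)\le3|\xi|\le6|z|\le1/10$, so Lemma~\ref{lma:single} gives
\[
W_k(\sigma\cup\xi)\ge c_L\big(z_1^2\log^4(1/|z|)+z_2^2\big).
\]
By \eqref{eq:int3}, the integral is at most $C_L\int_0^{1/60}r^{-1}\log^{-2}(1/r)\,dr<\infty$.
\end{proof}

\subsection{Critical genes}

Let $j$ be critical with $P_j=\{a,b\}$. By \eqref{eq:mu}, the density of $\mu_j$ lies between $(1-C|\xi|^2)c_j/(2\pi)$ and $c_j/(2\pi)$. By \eqref{eq:int3} and \eqref{eq:ode}, for every function $F\ge0$,
\begin{equation}\label{eq:polar}
\frac{c_j}{2\pi}\int_{|\xi|\le1}\frac{F(u)\,d\xi}{d_a(u)\xi_a^2+d_b(u)\xi_b^2}=\int_0^\infty F(u)\,d_j'(u)\,du .
\end{equation}
This identity links the recursion to the system \eqref{eq:ode}.

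For constants $K\ge1$ and $\delta>0$, to be chosen below, define
\[
h(u)=\exp\big(K/\sqrt{\max(u,K^2)}\big),\qquad g_j=h\,d_j,
\]
\[
\ell(\sigma)=-\log\max\big(s(\sigma),|\bar p(\sigma)|^{1/4}\big),\qquad W_*(\sigma)=\lambda+\delta\sum_jg_j(\ell(\sigma))\,p_j^2 .
\]
Whatever the value of $K$, the function $h$ is non-increasing, $1\le h\le e$, and $\log h$ is $1$-Lipschitz. Its slow decrease will absorb the errors of the recursion.

\begin{lma}\label{lma:up}
There is $\ell_0$, depending only on $\gamma,\beta,q$, with the following property. Let $k\ge5$, and let $\sigma$ satisfy $|\bar p|\le s^4$ and $\ell=\log(1/s)\ge\ell_0$. Suppose that $W_k(\sigma\cup\xi)\ge W_*(\sigma\cup\xi)$ for all $\xi$ of critical type. Then
\[
\cU W_k(\sigma)\le C_Ls^2+\frac1{\delta h(\ell)}\bigg[\sum_j(d_j(\ell)-1)p_j^2+\frac C{\sqrt\ell}\Big(s^2+\sum_jd_j(\ell)p_j^2\Big)\bigg].
\]
The constants $C$ and $C_L$ do not depend on $K$ or $\delta$.
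\end{lma}

\begin{proof}
By Lemma~\ref{lma:crude} and Corollary~\ref{cor:noncrit}, $H(\sigma)$ and the terms $J_j$ with non-critical $j$ are at most $C_Ls^2$. Let $j$ be critical with $P_j=\{a,b\}$. For $\xi$ of type $j$ we have $\ell(\sigma\cup\xi)=-\log s(\sigma\cup\xi)$. The region $|\xi|>1$ contributes at most $Cs^2$ to $J_j$. We divide the rest into two regions.

First let $\ell s<|\xi|\le1$, so that $0\le u\le\ell$. Then $\sqrt{s/|\xi|}\le\ell^{-1/2}$ and $|\ell(\sigma\cup\xi)-u|\le2\ell^{-1/2}$. By \eqref{eq:dprop},
\[
d_a(u)p_a^2+d_b(u)p_b^2\le C\ell s^2\le C|\xi|^2/\ell .
\]
The triangle inequality and the Lipschitz continuity of $\log g_a$ and $\log g_b$ now give
\[
W_*(\sigma\cup\xi)\ge(1-C\ell^{-1/2})\,\delta h(\ell)\big(d_a(u)\xi_a^2+d_b(u)\xi_b^2\big).
\]
By \eqref{eq:polar}, this region contributes at most
\[
(1+C\ell^{-1/2})\frac{d_j(\ell)-1}{\delta h(\ell)}\,p_j^2 .
\]

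Next let $|\xi|\le\ell s$. Then $\ell(\sigma\cup\xi)\ge\ell-\log(4\ell)\ge\ell/2$. With all $d_l$ evaluated at $\ell$, put
\[
E=d_jp_j^2,\qquad z=(\sqrt{d_a}\,\xi_a,\sqrt{d_b}\,\xi_b),\qquad z_0=(\sqrt{d_a}\,p_a,\sqrt{d_b}\,p_b).
\]
We may assume $E>0$. By \eqref{eq:ode} and \eqref{eq:dprop},
\[
W_*(\sigma\cup\xi)\ge\tfrac\delta2(E+|z+z_0|^2),\qquad p_j^2\,\mu_j(d\xi)\le\frac{p_j^2d_j'}{2\pi}\,dz\le\frac E\ell\,dz .
\]
Also $|z|\le C\sqrt\ell\,|\xi|$ and $|z+z_0|^2\le C\ell^3s^2$. By \eqref{eq:int2}, this region contributes at most
\[
\frac{CE}{\delta\ell}\Big[\log\Big(1+\frac{C\ell^3s^2}E\Big)+\ell^{1/4}s^{1/2}E^{-1/4}\Big]\le\frac C{\delta\sqrt\ell}(E+s^2).
\]
Here we used $\log(1+xy)\le\log x+y$ for $x\ge1$ and $y\ge0$, and $E^{3/4}s^{1/2}\le E+s^2$. Summing over $j$ completes the proof.
\end{proof}

\begin{lma}\label{lma:barrier}
The constants $K$, $L$ and $\delta$ can be chosen independently of $\lambda$ so that, for all sufficiently large $k$ depending on $\lambda$,
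\begin{equation}\label{eq:barrier}
\alpha_{j,k}(\tau)\ge\delta g_j(\ell(\tau))
\end{equation}
for every $j$ and $\tau$. In particular, $W_k\ge W_*$.
\end{lma}

\begin{proof}
We require $L\ge\ell_0+1$ and $4eC_L\delta\le1$, with $C_L$ from Lemma~\ref{lma:up}.

\emph{One step of the recursion.} Let $j$ be critical with $P_j=\{a,b\}$, and let a mode $\xi$ of type $j$ lead $\tau$. Suppose that $k\ge5$ and that $W_k\ge W_*$ on all configurations with $\ell(\cdot)\le u$. The configuration $\sigma=\tau\cup\xi$ satisfies
\[
|\bar p|\le s^4,\qquad u-1\le\ell(\sigma)\le u,\qquad|p-\xi|\le|\xi|/u^2,\qquad s\le2|p| .
\]
So Lemma~\ref{lma:up} applies. Its term $C_Ls^2$ is at most $|p|^2/(e\delta)$, and is absorbed on replacing $d_l-1$ by $d_l$. Hence
\[
\cU W_k(\sigma)\le\frac{1+Cu^{-1/2}}{\delta h(u)}\sum_ld_l(u)p_l^2 .
\]
By \eqref{eq:dprop} we may replace $p$ by $\xi$ here, at the price of increasing $C$. It follows that
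\begin{equation}\label{eq:step}
\frac{1-1/u}{\cU W_k(\tau\cup\xi)}\,\mu_j(d\xi)\ge\delta h(u)\Big(1-\frac{C_1}{\sqrt u}\Big)\frac{c_j}{2\pi}\,\frac{d\xi}{d_a(u)\xi_a^2+d_b(u)\xi_b^2},
\end{equation}
where $C_1$ depends only on $\gamma,\beta,q$.

\emph{Choice of the constants.} Take $K=2C_1+2$. Then take $L\ge\max(K^2,\ell_0+1)$ large enough for Lemma~\ref{lma:UL}. Next choose $L_1\ge L$ such that $\ell'=\ell-2\log\ell$ satisfies $\sqrt{\ell'}-\sqrt L\ge e\log\ell$ whenever $\ell\ge L_1$. Finally, take $\delta$ so small that $4eC_L\delta\le1$ and $e\delta d_j(L_1)\le q_j/4$ for all $j$. Then \eqref{eq:barrier} holds automatically if $j$ is not critical or if $\ell(\tau)\le L_1$.

\emph{Induction.} We show that \eqref{eq:barrier} holds for $k\ge5$ whenever $\ell(\tau)\le L_1+k-5$. This is known for $k=5$. Assume it for $k$, let $j$ be critical, and let $L_1<\ell=\ell(\tau)\le L_1+k-4$. Every mode of type $j$ with $L\le u\le\ell'$ leads $\tau$. Since $\ell'\le\ell-1$, the induction hypothesis allows us to use \eqref{eq:step} for these modes. By \eqref{eq:polar},
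\[
\alpha_{j,k+1}(\tau)\ge\frac{q_j}4+\delta\int_L^{\ell'}\big(1-C_1u^{-1/2}\big)h(u)\,d_j'(u)\,du .
\]
For $u>K^2$, the inequality $d_j\ge ud_j'$ gives
\[
g_j'=hd_j'-\tfrac K2u^{-3/2}hd_j\le\big(1-(C_1+1)u^{-1/2}\big)hd_j' .
\]
The integrand is therefore at least $g_j'+u^{-1/2}d_j'$. As $d_j'$ is non-increasing, the integral is at least
\[
g_j(\ell')-g_j(L)+2(\sqrt{\ell'}-\sqrt L)\,d_j'(\ell').
\]
On the other hand, $g_j(\ell)-g_j(\ell')\le2e\,d_j'(\ell')\log\ell$. By the choice of $L_1$, the integral is at least $g_j(\ell)-g_j(L)$. Since $\delta g_j(L)\le q_j/4$, this proves \eqref{eq:barrier} for $k+1$.

Every configuration has $\ell(\tau)\le\frac12\log(1/\lambda)$, so finitely many steps cover them all.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\zeta$ and $\eta$ be given by \eqref{eq:term} and \eqref{eq:exp}.
\begin{enumerate}
\item[(a)] If gene $i$ is not single, then, as $t\to\infty$,
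\[
V_i(t)\asymp t\,(\log t)^{\zeta_i}(\log\log t)^{\eta_i}.
\]
\item[(b)] If gene $i$ is single and its regulator $j$ is not, then, as $t\to\infty$,
\[
V_i(t)\asymp t^{3/2}(\log t)^{-\zeta_j/2}(\log\log t)^{-\eta_j/2}.
\]
\item[(c)] If gene $i$ and its regulator $j$ are both single, then, for small $\lambda$,
\[
c\lambda^{-9/4}\le\int_0^\infty e^{-\lambda t}V_i(t)\,dt\le C\lambda^{-5/2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $K,L,\delta$ and $k\ge5$ as in Lemma~\ref{lma:barrier}. The first three depend only on $\gamma,\beta,q$, so we absorb them into $c$ and $C$. Let $\lambda$ be small and put $\ell_\lambda=\frac12\log(1/\lambda)$. We estimate $R_i(\lambda)$ by Corollary~\ref{cor:sand}.

(a) If $P_i=\emptyset$, then $R_i=0$. Otherwise the region $|\xi|\le2\sqrt\lambda$ contributes at most $C$ to the upper bound, because $W_k\ge\lambda$. Thus
\[
0\le R_i\le C+I_i(W_k,\emptyset).
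\]
For non-critical $i$ this is bounded, by Corollary~\ref{cor:noncrit}. Let $i$ be critical with $P_i=\{a,b\}$. For $2\sqrt\lambda<|\xi|\le1$ we have $\ell(\{\xi\})\ge u-\log3$, so $W_*(\{\xi\})\ge c\,(d_a(u)\xi_a^2+d_b(u)\xi_b^2)$. The region $|\xi|>1$ contributes at most $C$. Hence $R_i\le Cd_i(\ell_\lambda)$ by \eqref{eq:polar}. Conversely,
\[
q_i/4+R_i\ge\alpha_{i,k+1}(\emptyset)\ge\delta d_i(\ell_\lambda).
\]
In all cases, $q_i+2R_i(\lambda)\asymp d_i(\ell_\lambda)$.

(b) Put $d=d_j(\ell_\lambda)$. A mode $\xi$ of type $i$ has $\bar p(\{\xi\})=0$. For $|\xi|\le\lambda^{1/4}$ we have $\ell(\{\xi\})\ge\ell_\lambda/2-\log4$, so $W_*(\{\xi\})\ge\lambda+c\,d\,|\xi|^2$. Using $W_0$ for the other modes, we obtain
\[
R_i\le C(\lambda d)^{-1/2}+C\lambda^{-1/4}\le C(\lambda d)^{-1/2}.
\]
For $|\xi|\le\sqrt{\lambda/d}$ we have $s(\{\xi\})\le4\sqrt\lambda$, and Lemma~\ref{lma:up} gives $\cU W_k(\{\xi\})\le C\lambda$. Hence $R_i\asymp(\lambda d)^{-1/2}$.

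Statements (a) and (b) now follow from Corollary~\ref{cor:GK}, Lemma~\ref{lma:ode} and Lemma~\ref{lma:taub}.

(c) The bound $W_k\ge W_0$ gives $R_i\le C\lambda^{-1/2}$. For $|\xi|\le\lambda^{3/4}$, we have $s(\{\xi\})\le4\sqrt\lambda$, and \eqref{eq:int1} with $E=\lambda$ gives
\[
\cU W_k(\{\xi\})\le C\lambda+C|\xi|^2\lambda^{-1/2}\le C\lambda .
\]
Hence $R_i\ge c\lambda^{-1/4}$, and \eqref{eq:GK} finishes the proof.
\end{proof}

\begin{rmk}
A critical gene has $\zeta_i>0$, or else $\zeta_i=0$ and $\eta_i\ge1$. Therefore $V_i(t)\asymp t$ holds if and only if gene $i$ is neither single nor critical. The noise levels $q_j$ never affect the exponents.
\end{rmk}

\section{Network examples}\label{sec:ex}

\subsection{Three genes}

A gene with two unregulated regulators has $\zeta=1$. If two genes regulate each other and share an unregulated regulator, then \eqref{eq:rec} reads $\zeta+\zeta/2=1$, so $\zeta=2/3$. If each of three genes is regulated by the other two, they form a module with an odd cycle, and $\zeta=1/2$. These values agree with the three lattice exponents in \cite{IP}.

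\subsection{A feed-forward ladder}

Arrange the genes in layers of two. Layer $0$ is unregulated, and each later gene is regulated by both genes of the preceding layer. From layer $m$ the walk takes exactly $m$ steps. Hence
\[
V_i(t)\asymp\begin{cases}t\,(\log\log t)^{r},& i\text{ in layer }2r,\\[1mm] t\log t\,(\log\log t)^{-r},& i\text{ in layer }2r+1 .\end{cases}
\]
No two layers have the same order of growth. A third iterated logarithm never appears, here or in any other case of Theorem~\ref{thm:main}(a).

\subsection{All rational exponents}

Let $M$ be even, and take genes $0',0,1,\dots,M$. Genes $0$ and $0'$ are unregulated and are the regulators of gene $M$. For $0<r<M$, gene $r$ is regulated by genes $M-r-1$ and $M-r+1$. There is no self-regulation, since $M$ is even. The walk can reach gene $0$ from every critical gene, so there are no modules and \eqref{eq:rec} determines the exponents. Its solution is $\zeta_r=r/M$. Thus every rational number in $[0,1]$ is the exponent of a gene in some network, for all values of the non-zero hyperparameters.

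\subsection{Exponents that depend on the hyperparameters}

Let $P_1=P_2=\{3,4\}$ and $P_3=P_4=\{1,2\}$. This is a bipartite module with uniform stationary law. Therefore
\[
V_1(t)\asymp V_2(t)\asymp t(\log t)^{\zeta},\qquad V_3(t)\asymp V_4(t)\asymp t(\log t)^{1-\zeta},
\]
where
\[
\zeta=\frac{\sqrt{c_1c_2}}{\sqrt{c_1c_2}+\sqrt{c_3c_4}} .
\]
As the single amplitude $\gamma_1$ runs through $(0,\infty)$, the exponent runs through $(0,1)$. Now rewire one link, so that $P_1=\{2,3\}$. This creates a cycle of length three, and all four exponents become $1/2$, whatever the hyperparameters.

\section{Discussion}\label{sec:disc}

The centred GPDM spreads at a rate that reflects the network far upstream of each gene. For every gene covered by parts (a) and (b) of Theorem~\ref{thm:main}, the rate is found by solving finite linear systems. The hyperparameters enter the exponents only through bipartite modules, and only in the combinations $c_j$.

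The result has three limitations. First, it gives the order of the averaged second moment. It does not give a limiting constant or a limit law, as \cite{IP} does for its three lattice models. Second, when a single gene regulates another single gene, we obtain for the latter only the bounds in (c), whose exponents are those of \cite{LTV}. This case includes two genes regulating each other, the analogue of the planar Manhattan lattice, for which the predicted order is $t^{4/3}$ (see \cite{LTV,BP}). Third, we have used that $f$ is stationary and divergence free. Self-regulation destroys the second property, and the degradation term in the inference algorithm of \cite{BINGO} destroys both. It would be interesting to know whether the same exponents govern the stationary variances as the degradation rates tend to zero.

\appendix

\section{Elementary integrals}\label{app:int}

For $E,s,D,D'>0$ and any $z_0$,
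\begin{align}
\int_{\R}\frac{1+\sqrt{s/|z|}}{E+|z+z_0|^2}\,dz&\le C\big(E^{-1/2}+s^{1/2}E^{-3/4}\big),\label{eq:int1}\\
\int_{\R^2}\frac{dz}{|z|^{1/2}(E+|z+z_0|^2)}&\le CE^{-1/4},\label{eq:int2}\\
\int_0^{2\pi}\frac{d\phi}{D\cos^2\phi+D'\sin^2\phi}&=\frac{2\pi}{\sqrt{DD'}} .\label{eq:int3}
\end{align}
The integral of a product of two non-negative functions does not decrease when both are replaced by their symmetric decreasing rearrangements \cite[Theorem 3.4]{LL}. So the first two integrals are largest at $z_0=0$, where the substitution $z\mapsto\sqrt E\,z$ gives the bounds. The third integral is twice the area of the ellipse $Dx^2+D'y^2\le1$.

\section{From the Laplace transform to fixed times}

\begin{lma}\label{lma:taub}
Let $F(t)=t^\nu(\log t)^\zeta(\log\log t)^\eta$ with $\nu>0$. Let $V\ge0$ be measurable and locally bounded, with $\sqrt V$ subadditive. If
\[
\lambda\int_0^\infty e^{-\lambda r}V(r)\,dr\asymp F(1/\lambda)\qquad\text{as }\lambda\to0,
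\]
then $V(t)\asymp F(t)$ as $t\to\infty$.
\end{lma}

\begin{proof}
Averaging $V(t)\le2V(r)+2V(t-r)$ over $r\in[0,t]$ gives $V(t)\le\frac4t\int_0^tV\le CF(t)$. Hence $\sup_{r\le t}V(r)\le CF(t)$ for large $t$. Subadditivity now yields
\[
V(r)\le2(r/t)^2V(t)+2CF(t),\qquad r\ge0 .
\]
Integrate this against $\lambda e^{-\lambda r}$ with $\lambda=1/(Mt)$ and $M\ge1$. We obtain $cF(Mt)\le4M^2V(t)+2CF(t)$. Since $F(Mt)/F(t)\to M^\nu$, a large fixed $M$ gives the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BINGO} A. Aalto, L. Viitasaari, P. Ilmonen, L. Mombaerts and J. Gon\c{c}alves. Continuous time Gaussian process dynamical models in gene regulatory network inference. arXiv:1808.08161. Published as: Gene regulatory network inference from sparsely sampled noisy data. \emph{Nature Communications} 11:3493, 2020.

\bibitem{ABK} S. Armstrong, A. Bou-Rabee and T. Kuusi. Superdiffusive central limit theorem for a Brownian particle in a critically-correlated incompressible random drift. arXiv:2404.01115.

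\bibitem{Bol} E. Bolthausen. A central limit theorem for two-dimensional random walks in random sceneries. \emph{Ann. Probab.} 17:108--115, 1989.

\bibitem{BP} A. Bou-Rabee and Y. Peres. The randomly oriented Manhattan lattice in 2D is transient. arXiv:2609.07621.

\bibitem{CHT} G. Cannizzaro, L. Haunschmid-Sibitz and F. Toninelli. $\sqrt{\log t}$-superdiffusivity for a Brownian particle in the curl of the 2D GFF. \emph{Ann. Probab.} 50, 2022. arXiv:2106.06264.

\bibitem{CMOW} G. Chatzigeorgiou, P. Morfe, F. Otto and L. Wang. The Gaussian free-field as a stream function: asymptotics of effective diffusivity in infra-red cut-off. arXiv:2212.14244.

\bibitem{GP} M. Gubinelli and N. Perkowski. The infinitesimal generator of the stochastic Burgers equation. \emph{Probab. Theory Related Fields} 178, 2020.

\bibitem{GPW} N. Guillotin-Plantard, F. P\`ene and F. Watbled. Iterated random walks in random scenery (PAPAPA). arXiv:2504.08485.

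\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KS} H. Kesten and F. Spitzer. A limit theorem related to a new class of self similar processes. \emph{Z. Wahrsch. Verw. Gebiete} 50:5--25, 1979.

\bibitem{KLO} T. Komorowski, C. Landim and S. Olla. \emph{Fluctuations in Markov Processes}. Springer, 2012.

\bibitem{LQSY} C. Landim, J. Quastel, M. Salmhofer and H.-T. Yau. Superdiffusivity of asymmetric exclusion process in dimensions one and two. \emph{Comm. Math. Phys.} 244:455--481, 2004.

\bibitem{LTV} S. Ledger, B. T\'oth and B. Valk\'o. Random walk on the randomly-oriented Manhattan lattice. \emph{Electron. Commun. Probab.} 23, 2018. arXiv:1802.01558.

\bibitem{LL} E. H. Lieb and M. Loss. \emph{Analysis}, 2nd edition. American Mathematical Society, 2001.

\bibitem{MdM} G. Matheron and G. de Marsily. Is transport in porous media always diffusive? A counterexample. \emph{Water Resources Res.} 16, 1980.

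\bibitem{Ngu} T.-M. Nguyen. Superdiffusivity of random walks on the three-dimensional randomly oriented Manhattan lattice. arXiv:2608.21701.

\bibitem{IP} Superdiffusive invariance principles for the 3D Manhattan walk and the Matheron--de Marsily model. Preprint, arXiv:2612.38053, 2026.

\bibitem{TV} B. T\'oth and B. Valk\'o. Superdiffusive bounds on self-repellent Brownian polymers and diffusion in the curl of the Gaussian free field in $d=2$. \emph{J. Stat. Phys.} 147:113--131, 2012.

\bibitem{Yau} H.-T. Yau. $(\log t)^{2/3}$ law of the two dimensional asymmetric simple exclusion process. \emph{Ann. of Math.} 159:377--405, 2004.

\end{thebibliography}
\end{document}
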